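\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\II}{\mathrm{II}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Personalized Coupled Tensor Decompositions: Local Uniqueness Implies Global Uniqueness up to One Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A personalized coupled tensor decomposition (CTD) writes each of several datasets as a degraded view of a common low-rank tensor plus a low-rank term of its own. The available uniqueness guarantees require one dataset to be unique by itself, and they reach only ranks linear in the dimensions. We show that, for general degradation operators, the true limit of generic uniqueness is given to within one component by the rank of a Jacobian matrix. If the model stays locally unique when any one component is added, then it is globally unique, and no model with other ranks and at most as many parameters fits the data. Local uniqueness is also necessary. The result allows flexible couplings and needs no dataset to be unique or fully resolved in any mode. It assumes only that the coupling does not split and that each dataset has somewhat fewer terms than the product of its two smallest dimensions. For two $n\times n\times n$ datasets with equal ranks and $n\geq60$, we compute the threshold: uniqueness holds below rank $\lfloor 2n^3/(9n-6)\rfloor$ and fails above it.
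\end{abstract}

\section{Introduction}

Coupled tensor decompositions (CTDs) explain several datasets by a single set of latent factors. They are used in neuroimaging, metabolomics and spectral image fusion~\cite{lahat,acar,kanatsoulis}. Much of their appeal comes from the expectation that datasets which are ambiguous one at a time become unambiguous together. This paper measures how far that expectation holds.

\textbf{Shared and distinct features:}
Real datasets share only part of their content. Borsoi, Usevich, Brie and Adali~\cite{borsoi} modeled this by a \emph{personalized} CTD, in which each dataset is a multilinear measurement of a common tensor plus a distinct tensor, all of low rank. They proved that these tensors can be recovered when one dataset satisfies Kruskal's condition and each mode is observed at full resolution in a dataset that is unique in that mode. They left open the uniqueness of flexibly coupled models and the selection of the ranks.

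\textbf{Uniqueness of CTDs:}
Conditions of Kruskal type~\cite{kruskal} allow about $3n/2$ terms in an $n\times n\times n$ tensor. Other guarantees for coupled models use compound matrices or the uniqueness of one dataset~\cite{sorensen,kanatsoulis}. For a single generic tensor much more is known: geometric methods give uniqueness up to about $n^2/3$ terms~\cite{strassen,co,cov,bc}. The closest result to ours is due to Massarenti and Mella~\cite{mm}. For sums of points of \emph{one} irreducible variety with nondegenerate Gauss map, they showed that local uniqueness with $h+1$ terms implies global uniqueness with $h$ terms. A personalized CTD has terms of $K+1$ kinds, lying on different varieties. A competing solution may trade terms between kinds and may have different ranks, so their theorem does not cover it.

\textbf{Contribution:}
We prove a local-to-global principle for personalized CTDs. The contributions are:

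1) A sufficient condition for generic uniqueness which differs from a necessary one by a single component. It applies at finite sizes, to general operators and to flexible couplings, and it is checked by computing matrix ranks.

2) A solution of the order selection problem for noiseless generic data in the same range. The true ranks are the unique minimizer of the number of parameters among all exact fits.

3) A closed-form threshold for two cubic datasets with equal ranks, which leaves one rank undecided. Near this threshold neither dataset is even locally unique by itself.

Section~II collects the tools and Section~III states the model. The uniqueness results are in Section~IV, and Section~V explains how to test their main hypothesis. The cases that remain open are listed in Section~VI.

\section{Background}

\subsection{Definitions and notation}

We write $[K]=\{1,\ldots,K\}$, $\otimes$ for the outer product, and $\times_j$ for the mode-$j$ product. The data are real, but the proofs are carried out over $\CC$. A property holds at a \emph{general} point of an irreducible variety if it holds outside a proper closed subvariety. A property of general complex factors holds with probability one for real factors with an absolutely continuous joint distribution.

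We use two standard facts. First, a general point of the target of a morphism of smooth complex varieties is a regular value (generic smoothness). Second, suppose that a dominant morphism relates two irreducible varieties of the same dimension. Then the fiber over a general point avoids any prescribed proper closed subset of the source, since the image of that subset has smaller dimension.

\begin{definition}
Let $X$ be a subvariety of a vector space $V$, and let $x$ be a smooth point with tangent space $T_xX\subseteq V$. The \emph{second fundamental form} is the symmetric bilinear map $\II:T_xX\times T_xX\to V/T_xX$ such that $\II(v,v)=g''(0)$ modulo $T_xX$ for every analytic curve $g$ in $X$ with $g(0)=x$ and $g'(0)=v$.
\end{definition}

If $X$ is a cone, its tangent space is constant along the ray through $x$. Hence $x\in T_xX$ and
\begin{equation}
\II(x,w)=0\quad\text{for all } w\in T_xX. \label{eq:radial}
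\end{equation}

\subsection{Canonical Polyadic Decomposition}

A canonical polyadic decomposition (CPD) writes a tensor in $A\otimes B\otimes C$ as a shortest sum of rank-one terms. The three \emph{fiber spaces} through a nonzero term $a\otimes b\otimes c$ are
\[
A\otimes b\otimes c,\qquad a\otimes B\otimes c,\qquad a\otimes b\otimes C .
\]
Their sum is the tangent space to the cone of rank-one tensors, which has dimension $\dim A+\dim B+\dim C-2$.

We need the trisecant lemma~\cite[Prop.~2.6]{cc} in the special case of rank-one matrices.

\begin{lemma}\label{lem:tri}
Take at most $(\alpha-1)(\beta-1)$ general rank-one matrices of size $\alpha\times\beta$. A linear combination of them with two or more nonzero coefficients has rank at least two.
\end{lemma}

\subsection{Coupled decompositions and local uniqueness}

Let $X_0,\ldots,X_K\subseteq V$ be irreducible cones of dimensions $d_0,\ldots,d_K\geq1$. An element of $X_\tau$ is a \emph{component of type $\tau$}. For a rank vector $\br=(r_0,\ldots,r_K)$, put
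\[
X^{\br}=\prod_{\tau}X_\tau^{r_\tau},\qquad p(\br)=\sum_\tau r_\tau d_\tau .
\]
Thus $p(\br)$ is the number of free parameters. Let $J(\br)$ be the closure of the image of the addition map $X^{\br}\to V$.

\begin{definition}
The vector $\br$ is \emph{regular} if $\dim J(\br)=p(\br)$.
\end{definition}

By generic smoothness, $\br$ is regular exactly when the tangent spaces at the components of a general point of $X^{\br}$ form a direct sum. This is generic local uniqueness. Regularity is preserved when entries of $\br$ decrease. We write $\br+\boldsymbol{1}_\tau$ for the vector with one more component of type~$\tau$.

\section{Personalized coupled tensor decomposition}

The model of~\cite{borsoi} consists of $K\geq2$ tensors
\begin{equation}
\ten{Y}_k=\ten{C}\times_1\bP_{k,1}\times_2\bP_{k,2}\times_3\bP_{k,3}+\ten{D}_k ,\label{eq:model}
\end{equation}
where the matrices $\bP_{k,j}\in\mathbb{R}^{N_{k,j}\times M_j}$ are known. The common tensor $\ten{C}$ is a sum of $R\geq1$ rank-one terms, and the distinct tensor $\ten{D}_k$ is a sum of $L_k\geq0$ such terms. We do not assume that the $\bP_{k,j}$ are generic or of full rank.

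Let $V_k=\CC^{N_{k,1}\times N_{k,2}\times N_{k,3}}$ and $V=\bigoplus_kV_k$, with projections $\pi_k:V\to V_k$. For $k\in[K]$, let $X_k\subseteq V_k$ be the cone of tensors of rank at most one. Let $X_0\subseteq V$ be the closure of the set of tuples
\begin{equation}
\big(\bP_{k,1}c_1\otimes\bP_{k,2}c_2\otimes\bP_{k,3}c_3\big)_{k\in[K]},\quad c_j\in\CC^{M_j}. \label{eq:common}
\end{equation}
Then $\ten{Y}=(\ten{Y}_k)_k$ is a sum of components with rank vector
\[
\br=(R,L_1,\ldots,L_K).
\]

The \emph{flexible} model of~\cite{borsoi} couples mode $j$ only among the datasets in a set $\Gamma_j\subseteq[K]$. We include it by replacing $\bP_{k,j}c_j$ in~\eqref{eq:common} with a free vector of $\CC^{N_{k,j}}$ when $k\notin\Gamma_j$.

The \emph{effective dimensions} of dataset $k$ are $m_{k,j}=\operatorname{rank}\bP_{k,j}$ for coupled modes and $m_{k,j}=N_{k,j}$ for uncoupled ones. Let $\mu_k\leq\nu_k$ be the two smallest of these three numbers. For $S\subseteq[K]$, let $X_0^S$ be the closure of the projection of $X_0$ to $\bigoplus_{k\in S}V_k$.

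\section{Uniqueness of the decomposition}

\subsection{Generic recoverability conditions}

\begin{theorem}\label{thm:main}
Consider the model of Section~III, with all factors drawn from a joint absolutely continuous distribution. Suppose that:
\begin{description}
\item[A1:] (one spare component) $\br+\boldsymbol{1}_\tau$ is regular for every type $\tau$ with $r_\tau>0$.
\item[A2:] (size) $R+L_k\leq(\mu_k-5)\,\nu_k$ for every $k\in[K]$.
\item[A3:] (the coupling does not split) $X_0\neq X_0^S\times X_0^{[K]\setminus S}$ for every nonempty proper subset $S\subset[K]$.
\end{description}
Then, with probability one, every real or complex decomposition of $\ten{Y}$ whose rank vector $\br'$ satisfies $p(\br')\leq p(\br)$ has $\br'=\br$ and consists of the true components. In particular, the ranks and the tensors $\ten{D}_k$ are determined. The tensor $\ten{C}$ and its rank-one terms are determined too if, in addition:
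\begin{description}
\item[A4:] All modes are coupled, and a general $c_1\otimes c_2\otimes c_3$ is the only rank-one tensor with its measurements~\eqref{eq:common}.
\end{description}
Conversely, if $\br$ is not regular, then with probability one $\ten{Y}$ has a continuum of real decompositions with rank vector $\br$.
\end{theorem}

Conditions A3 and A4 concern a single common component and do not involve the ranks. Condition A2 is close to the trivial bound $\mu_k\nu_k$ on the rank of any tensor of the effective size. For an $n\times n\times n$ dataset it allows $n^2-5n$ terms, about three times the generic rank~\cite{lickteig}. The substantive hypothesis is A1.

The proof rests on two lemmas. For general $x=(x_i)_i\in X^{\br}$ with $\br$ regular, let $T_i$ and $\II_i$ be the tangent space and second fundamental form at $x_i$ of the cone of its type. Put $\mathcal{T}(x)=\bigoplus_iT_i$ and
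\[
H_i(x)=\{v\in T_i:\ \II_i(v,w)\in\mathcal{T}(x)/T_i\ \text{ for all }w\in T_i\}.
\]
These are the tangent spaces to the contact loci used in~\cite{cc,co,cov}. The first lemma shows that one spare component forces them into fiber spaces. Its device of exchanging one general point for another is borrowed from work on dimensions of secant varieties~\cite{adlandsvik,bc}. Here it is applied to the symmetry of second derivatives.

\begin{lemma}\label{lem:iso}
Assume A1, and let $x\in X^{\br}$ be general.
\begin{enumerate}
\item[(a)] $\II_i(v,w)=0$ for all $i$ and all $v,w\in H_i(x)$.
\item[(b)] If $\pi_kx_i\neq0$, then $\pi_kH_i(x)$ lies in one fiber space through $\pi_kx_i$. Its mode can be chosen to depend only on $k$ and on the type of $x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on a dense open set $U\subseteq X^{\br}$, invariant under permutations within each type, on which the $T_i$ are independent and the $H_i$ have constant dimension. On $U$ these spaces vary continuously.

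(a) Fix $j\neq i$. Let $x'$ be obtained from $x$ by replacing $x_j$ with a general point $x_j'$ of the same cone. By A1, the tangent space at $x_j'$ is independent of $\mathcal{T}(x)$. Therefore
\[
\mathcal{T}(x)\cap\mathcal{T}(x')=\bigoplus_{l\neq j}T_l=:\mathcal{T}_{-j}.
\]
Take $v\in H_i(x)$ and $w'\in H_i(x')$. The definition of $H_i(x)$ puts $\II_i(v,w')$ in $\mathcal{T}(x)/T_i$. Since $\II_i$ is symmetric and does not depend on the $j$th component, the definition of $H_i(x')$ puts it in $\mathcal{T}(x')/T_i$. Hence $\II_i(v,w')\in\mathcal{T}_{-j}/T_i$.

Now let $x_j'\to x_j$ through general points. Any $w\in H_i(x)$ is a limit of such vectors $w'$, and $\mathcal{T}_{-j}$ is fixed. So $\II_i(v,w)\in\mathcal{T}_{-j}/T_i$. An element of $\mathcal{T}(x)/T_i$ with this property for every $j\neq i$ is zero.

(b) Let $v\in H_i(x)$ be the velocity of a curve through $x_i$ in its cone. Write the image of this curve under $\pi_k$ as $a(t)\otimes b(t)\otimes c(t)$. By (a), its acceleration is tangent to the cone of rank-one tensors. Modulo that tangent space, half the acceleration is
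\[
\dot a\otimes\dot b\otimes c+\dot a\otimes b\otimes\dot c+a\otimes\dot b\otimes\dot c ,
\]
where $\dot a,\dot b,\dot c$ are the parts of the derivatives in fixed complements of $a,b,c$. The three terms lie in independent subspaces of the quotient, so each vanishes. Thus at most one of $\dot a,\dot b,\dot c$ is nonzero, and $\pi_kv$ lies in a fiber space.

A linear space contained in a union of three subspaces lies in one of them. The three possibilities are closed conditions that cover the irreducible open set where $\pi_kx_i\neq0$, so one of them holds throughout. Permuting components gives the same mode for every component of that type.
\end{proof}

Contact along fiber spaces does occur for tensors~\cite[Section~2.1]{cov}. The second lemma shows that it is harmless in the range A2. It concerns a single tensor, whose decomposition need not be unique.

\begin{lemma}\label{lem:fib}
Let $\mu\leq\nu$ be the two smallest dimensions of a third-order format. Let $z_1,\ldots,z_h$ be general rank-one tensors, with $1\leq h\leq(\mu-5)\nu$. Choose a fiber space $F_i$ through each $z_i$, using at most two modes, and let $E=\sum_iF_i$. Suppose that $z_1',\ldots,z'_{h'}\in E$ are rank-one tensors, that no two of them have proportional factors in any mode, and that $\sum_jz'_j=\sum_iz_i$. Then the two lists agree up to order.
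\end{lemma}

\begin{proof}
Name the three spaces $A,B,C$, of dimensions $\alpha,\beta,\gamma$, so that only the modes $B$ and $C$ are used and $\beta\leq\gamma$. Write $z_i=a_i\otimes b_i\otimes c_i$ and split $[h]=I\sqcup I'$, where
\[
F_i=a_i\otimes b_i\otimes C\ \ (i\in I),\quad F_l=a_l\otimes B\otimes c_l\ \ (l\in I').
\]
For the dimensions $m,m'$ of any two different modes, in either order, we have
\begin{equation}
h\leq(\mu-5)\nu\leq(m-5)m'. \label{eq:size}
\end{equation}
Set $\kappa=4+\max(0,\alpha-\gamma)$.

\textbf{Step 1 (independence).}
We claim that for any $I_0\subseteq I'$ with $|I_0|\leq\kappa$, the spaces
\begin{equation}
F_i\ \ (i\notin I_0),\qquad a_l\otimes B\otimes C\ \ (l\in I_0) \label{eq:indep}
\end{equation}
form a direct sum. This is an open condition, so one example suffices. By~\eqref{eq:size}, $h/\beta\leq\min(\alpha,\gamma)-5$. Hence
\[
\lceil|I|/\beta\rceil+\lceil|I'|/\gamma\rceil\leq\min(\alpha,\gamma)-4=\alpha-\kappa .
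\]
Reserve disjoint sets of $\lceil|I|/\beta\rceil$, $\lceil|I'|/\gamma\rceil$ and $\kappa$ coordinate vectors of $A$. Use the first set to make the $(a_i,b_i)$, $i\in I$, distinct pairs of coordinate vectors. Use the second in the same way for the $(a_l,c_l)$, $l\in I'\setminus I_0$. Give the $a_l$, $l\in I_0$, distinct values in the third. The spaces~\eqref{eq:indep} then have disjoint supports. In particular, $E=\bigoplus_iF_i$.

\textbf{Step 2 (a rank-one tensor uses few $B$-fibers).}
Let
\begin{equation}
z=\sum_{i\in I}a_i\otimes b_i\otimes v_i+\sum_{l\in I'}a_l\otimes w_l\otimes c_l \label{eq:z}
\end{equation}
have rank one, and put $I'(z)=\{l:w_l\neq0\}$. Consider the variety of all choices of the factors and of the vectors $v_i,w_l$ for which~\eqref{eq:z} has rank one. Partition it into finitely many smooth subvarieties. General factors are a regular value of the projection from each of them. So every first-order change of the factors lifts to a curve along which~\eqref{eq:z} keeps rank one.

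Change only $c_l$, in an arbitrary direction, and differentiate~\eqref{eq:z}. This gives
\[
a_l\otimes w_l\otimes C\subseteq E+T_z ,
\]
where $T_z$ is the tangent space at $z$ to the rank-one cone. Suppose that $|I'(z)|\geq\kappa$. By Step~1, $\kappa$ of these spaces span $\kappa(\gamma-1)$ dimensions modulo $E$. Since $\gamma\geq6$,
\[
\kappa(\gamma-1)>3\gamma-2+\max(0,\alpha-\gamma)\geq\alpha+\beta+\gamma-2 .
\]
The last number is $\dim T_z$, a contradiction. Thus $|I'(z)|<\kappa$.

\textbf{Step 3 (the rank-one tensors in $E$).}
Apply Step~1 with $I_0=I'(z)$. The matrices $a_i\otimes b_i$, $i\in I$, and $a_l\otimes w_l$, $l\in I'(z)$, are then linearly independent. As $z$ has rank one, all nonzero $v_i$ and all $c_l$ with $l\in I'(z)$ are proportional. Hence $|I'(z)|\leq1$.

By~\eqref{eq:size}, $h\leq\alpha\beta-5\max(\alpha,\beta)\leq(\alpha-2)(\beta-1)$. If $I'(z)$ is empty, Lemma~\ref{lem:tri} puts $z$ in a single $F_i$. If $I'(z)=\{l\}$, then
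\[
z=\Big(\sum_{i\in I}\lambda_ia_i\otimes b_i+a_l\otimes w_l\Big)\otimes c_l .
\]
Lemma~\ref{lem:tri}, applied in $(A/\CC a_l)\otimes B$, shows that at most one $\lambda_i$ is nonzero. If one is, rank one forces $w_l$ to be proportional to $b_i$. So either $z$ lies in a single fiber space, or
\begin{equation}
z=(\lambda a_i+\lambda'a_l)\otimes b_i\otimes c_l,\qquad\lambda\lambda'\neq0 . \label{eq:mixed}
\end{equation}

\textbf{Step 4 (comparing the lists).}
By Step~3, a rank-one tensor with a nonzero part in $F_i$, $i\in I$, has second factor $b_i$. One with a nonzero part in $F_l$, $l\in I'$, has third factor $c_l$. Therefore at most one $z'_j$ has a nonzero part in any given $F_i$. Since the sum $E$ is direct, exactly one does, and that part equals $z_i$. The part of~\eqref{eq:mixed} in $F_i$ is $\lambda a_i\otimes b_i\otimes c_l\neq z_i$, so this form does not occur. Each $z_j'$ thus equals one $z_i$, and the correspondence is a bijection.
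\end{proof}

With Lemmas~\ref{lem:iso} and~\ref{lem:fib} in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in X^{\br}$ be general and $\ten{Y}=\sum_ix_i$. Suppose that also $\ten{Y}=\sum_jy_j$, with $y\in X^{\br'}$ and $p(\br')\leq p(\br)$.

\textbf{Step 1 (the competitor is general).}
There are finitely many such $\br'$, and $\ten{Y}$ is general in $J(\br)$. Hence $J(\br)\subseteq J(\br')$. By A1, $\br$ is regular, so
\[
p(\br)=\dim J(\br)\leq\dim J(\br')\leq p(\br')\leq p(\br).
\]
Thus $J(\br')=J(\br)=:J$ and $\br'$ is regular. By the second fact in Section~II-A, we may assume that $y$ avoids any prescribed proper closed subset of $X^{\br'}$. In particular, both addition maps are local isomorphisms onto $J$ near $x$ and near $y$.

\textbf{Step 2 (locating the competing components).}
The tangent space to $J$ at $\ten{Y}$ is $\mathcal{T}(x)$. Adding curves through the $x_i$ shows that the second fundamental form of $J$ is
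\[
\II_J\Big(\sum_iv_i,\sum_iw_i\Big)=\sum_i\II_i(v_i,w_i)\quad\text{modulo }\mathcal{T}(x).
\]
Its kernel is therefore $\bigoplus_iH_i(x)$. The same formula holds for $y$, and~\eqref{eq:radial} shows that each $y_j$ is in this kernel. Hence
\begin{equation}
y_j\in\bigoplus_iH_i(x)\quad\text{for all }j. \label{eq:locate}
\end{equation}

\textbf{Step 3 (the terms of each dataset).}
Fix $k$. For each coupled mode $j$, choose a matrix $\bQ_j$ with $m_{k,j}$ rows such that $\bQ_j\bP_{k,j}$ has full row rank. For an uncoupled mode, let $\bQ_j$ be the identity. Let $\varpi$ be $\pi_k$ followed by the three mode products with the $\bQ_j$. It maps both $X_0$ and $X_k$ onto the rank-one cone of format $m_{k,1}\times m_{k,2}\times m_{k,3}$, and it kills the other types.

The nonzero $\varpi x_i$ are thus $R+L_k$ general rank-one tensors. By Step~1, the components $y_j$ of types $0$ and $k$ have nonzero images, no two of which have proportional factors in any mode. By~\eqref{eq:locate} and Lemma~\ref{lem:iso}(b), these images lie in a sum of fiber spaces through the $\varpi x_i$. At most two modes occur, one for each type. By A2 and Lemma~\ref{lem:fib}, the two lists of images agree.

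To remove the $\bQ_j$, order and scale the competing terms so that their compressed factors equal the true ones. Compress $\ten{Y}_k$ in two modes only. The $R+L_k$ outer products of the compressed factors in those modes are linearly independent, because they are general and $R+L_k\leq\mu_k\nu_k$. The uncompressed factors in the third mode must therefore agree. Doing this for each mode shows that the two decompositions give the same rank-one terms in $\ten{Y}_k$.

\textbf{Step 4 (linking the datasets).}
Let $y_j$ be a competing common component. By Step~3, for each $k$ there is an index $i(k)$, of type $0$ or $k$, with $\pi_ky_j=\pi_kx_{i(k)}$. Thus
\begin{equation}
(\pi_kx_{i(k)})_{k\in[K]}\in X_0 . \label{eq:pattern}
\end{equation}
For each of the finitely many maps $k\mapsto i(k)$, this is a closed condition on $x$. Since $x$ is general, \eqref{eq:pattern} holds on all of $X^{\br}$.

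Partition $[K]$ into the level sets $S_1,\ldots,S_q$ of $k\mapsto i(k)$. The components of $x$ vary independently, and $X_k\supseteq\pi_kX_0$. Hence $X_0\supseteq X_0^{S_1}\times\cdots\times X_0^{S_q}$. If $q\geq2$, this gives $X_0=X_0^{S_1}\times X_0^{[K]\setminus S_1}$, against A3. So $q=1$, and since $K\geq2$, $y_j$ is a true common component.

\textbf{Step 5 (the ranks).}
By Steps 3 and 4, there is $t\geq0$ with $R'=R-t$ and $L_k'=L_k+t$ for all $k$. Hence
\[
p(\br')-p(\br)=t\,(d_1+\cdots+d_K-d_0).
\]
By A3, $X_0$ is a proper subvariety of $X_1\times\cdots\times X_K$, so the last factor is positive. Therefore $t=0$, and all components agree. Under A4, each common component determines its term of $\ten{C}$.

\textbf{Step 6 (the converse).}
Near general real factors, the map from the factors to $X^{\br}$ has constant rank $p(\br)$, and the map to $\ten{Y}$ has constant rank $\dim J(\br)$. If the latter is smaller, the constant rank theorem gives a real curve of factors along which the components change and $\ten{Y}$ does not.
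\end{proof}

\begin{remark}
The converse also applies to recoverability in the sense of~\cite{borsoi}. Suppose that A4 holds and that the CPDs of $\ten{C}$ and of each $\ten{D}_k$ are generically locally unique. Then the map from the factors to $(\ten{C},\ten{D}_1,\ldots,\ten{D}_K)$ has rank $p(\br)$. If $\br$ is not regular, Step~6 gives a curve along which these tensors change. By~\eqref{eq:model}, $\ten{C}$ must change, so it cannot be recovered.
\end{remark}

\begin{remark}\label{rem:graph}
For the fully coupled model, A3 and A4 follow from a simple criterion. For each mode $j$, join $k$ and $k'$ if the row spaces of $\bP_{k,j}$ and $\bP_{k',j}$ share at least two dimensions. Suppose that, for each $j$, this graph is connected and the stacked matrix $[\bP_{1,j};\ldots;\bP_{K,j}]$ has full column rank.

A shared functional aligns the scales of $\bP_{k,j}c_j$ and $\bP_{k',j}c_j$. So each $c_j$ is determined up to scale, and any one dataset fixes the product of the scales. This is A4. For A3, take an edge between $S$ and its complement. The ratio of two shared functionals is nonconstant on $X_0$ and can be read on either side, which is impossible for a product. The criterion holds under the full-resolution assumption of~\cite{borsoi} when all $\bP_{k,j}$ have rank at least two. It also holds for overlapping low-resolution views.
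\end{remark}

\subsection{A closed-form threshold}

Theorem~\ref{thm:main} turns any computation of a Jacobian rank into a uniqueness theorem. We carry this out for identity operators, the setting used for multitask fMRI in~\cite{borsoi}.

\begin{theorem}\label{thm:cube}
Let $K=2$, let all tensors have size $n\times n\times n$ with $n\geq60$, and let all $\bP_{k,j}$ be identity matrices. Assume that $R=L_1=L_2$ and that the factors have a joint absolutely continuous distribution. Put
\[
R^*=\left\lfloor\frac{2n^3}{9n-6}\right\rfloor .
\]
If $1\leq R<R^*$, then $\ten{C}$, $\ten{D}_1$, $\ten{D}_2$ and their rank-one terms are unique with probability one, and the ranks are determined as in Theorem~\ref{thm:main}. If $R>R^*$, then with probability one there is a continuum of decompositions.
\end{theorem}

The proof is in the Appendix.

\begin{example}
For $n=60$ we have $R^*=808$, so uniqueness holds for all $R\leq807$. The generic conditions of~\cite[Theorem~4]{borsoi} require $4R+2\leq180$, that is, $R\leq44$. For $R\geq607$ we have $2R(3n-2)>n^3$. Each of $\ten{Y}_1$, $\ten{Y}_2$ and $\ten{Y}_1-\ten{Y}_2$ then has infinitely many decompositions with $2R$ terms, so uniqueness for $607\leq R\leq807$ is due to the coupling.
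\end{example}

\section{Testing the conditions}

Condition A2 is an inequality, and Remark~\ref{rem:graph} gives a criterion for A3 and A4. Under A4 we have $d_0=M_1+M_2+M_3-2$, while $d_k=N_{k,1}+N_{k,2}+N_{k,3}-2$. Condition A1 is then tested as follows, for each $\tau$ with $r_\tau>0$.

\textbf{Step 1 (sampling).} Put $p=p(\br+\boldsymbol{1}_\tau)$. Draw the factors of a model with ranks $\br+\boldsymbol{1}_\tau$, with independent entries uniform in $\{1,\ldots,4p\}$.

\textbf{Step 2 (rank computation).} Form the Jacobian of $\ten{Y}$ with respect to the factors. Accept if its rank is $p$.

Acceptance proves regularity. If $\br+\boldsymbol{1}_\tau$ is regular, some $p\times p$ minor is a nonzero polynomial of degree at most $2p$. The test then accepts with probability at least $1/2$ by the Schwartz--Zippel lemma. For rational operators, it runs in exact arithmetic in time polynomial in the size of the model.

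\section{Conclusions and perspectives}

Under A2 and A3, a personalized CTD is generically unique at every regular rank vector that leaves room for one more component of each type in use. It is not unique at any vector that is not regular. In the first case the ranks are identifiable too.

Several cases remain open. Theorem~\ref{thm:main} does not decide the regular vectors with no room left, such as $R=R^*$ in Theorem~\ref{thm:cube} if that vector is regular. Exceptions on this boundary are known for single tensors~\cite{cov}. Condition A2 excludes effective dimensions below six, so the results complement those of~\cite{borsoi} for very thin datasets. We have not given a closed form for regularity in general, since this would include the classification of defective Segre varieties conjectured in~\cite{aop}. Finally, the results are for noiseless data, and they do not supply an efficient algorithm for computing the decomposition at these ranks.

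\appendix[Proof of Theorem~\ref{thm:cube}]

Put $d=3n-2$, the dimension of all three cones. If $R>R^*$, then $3Rd>2n^3=\dim V$, so $\br$ is not regular.

Let $R<R^*$. Condition A2 holds because $2R^*\leq n^2/2$, and A3 and A4 follow from Remark~\ref{rem:graph}. It remains to prove A1. Take three independent groups of general rank-one tensors, of sizes $\rho_0=R^*$ and $\rho_1=\rho_2=R^*-1$. Let $W_t$ be the sum of the tangent spaces of group $t$. We show that
\begin{equation}
\dim W_t=\rho_td,\qquad W_0\cap W_1\cap W_2=0. \label{eq:goal}
\end{equation}
The differential of the model sends $(v_0,v_1,v_2)$ to $(v_0+v_1,v_0+v_2)$. So~\eqref{eq:goal} makes $(R^*,R^*-1,R^*-1)$ and its permutations regular, which implies A1 for all $R<R^*$. We use a degeneration into slices, in the spirit of~\cite{strassen,lickteig}, adjusted so that all slices carry nearly the same load.

\textbf{Step 1 (degenerating one group).}
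Consider a group of size $\rho$, and let $s=\lfloor\rho/n\rfloor$. From $2n^2/9\leq\rho\leq2n^3/(9n-6)$ we get $2n-8\leq9s\leq2n+1$ and $s\geq13$. These imply
\begin{equation}
s+1\leq n/4,\qquad n-2+s\leq\tbinom{s}{2}. \label{eq:room}
\end{equation}
Put $S_l=\lfloor l\rho/n\rfloor$. Split the group into clusters of sizes $s_l=S_l-S_{l-1}\in\{s,s+1\}$, indexed by $l$ modulo $n$. With $e_l$ the coordinate vectors, give the $i$th term of cluster $l$ the form
\[
u_i\otimes b_i\otimes c_i,\qquad u_i=e_l+\varepsilon^ie_{l+\lambda_i},\quad\lambda_i\in\{1,2\}.
\]
For $i<j$ in the same cluster, both $u_i\otimes b_i\otimes c_j$ and $u_j\otimes b_i\otimes c_j$ lie in the sum of the tangent spaces. Their difference divided by $\varepsilon^i$ tends to $e_{l+\lambda_i}\otimes b_i\otimes c_j$ as $\varepsilon\to0$. The same holds for $b_j\otimes c_i$. We say that this pair is \emph{sent} to slice $l+\lambda_i$. The number of pairs sent from cluster $l$ to slice $l+2$ is $\phi_l=\sum_{\lambda_i=2}(s_l-i)$, which can be any integer from $0$ to $\binom{s_l}{2}$.

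Every vector of $\bigoplus_le_l\otimes U_l$ is thus a limit of vectors in the sum of the tangent spaces, where $U_l\subseteq\CC^{n\times n}$ is spanned by:
\begin{itemize}
\item $b_i\otimes\CC^n$ and $\CC^n\otimes c_i$ for the terms of cluster $l$;
\item $b_i\otimes c_i$ for all other terms of the group;
\item $b_i\otimes c_j$ and $b_j\otimes c_i$ for the pairs sent to slice $l$.
\end{itemize}
Its dimension is at most
\[
\delta_l=s_l(2n-s_l)+\rho-s_l+2\tbinom{s_{l-1}}{2}-2\phi_{l-1}+2\phi_{l-2}.
\]

\textbf{Step 2 (balancing the slices).}
Let $G_l=\lfloor(n-1)l\rho/n\rfloor$ and choose
\[
\phi_{l-1}=n-2+\tbinom{s+1}{2}-\tbinom{s_l}{2}+(n-1)S_l-G_l .
\]
This is periodic in $l$ with period $n$. Since $0\leq G_l-(n-1)S_l\leq n-2$, it lies in $[0,n-2+s]$, and it is admissible by~\eqref{eq:room}. Substitution gives $\delta_l=\rho+2(G_l-G_{l-1})$. Hence
\begin{equation}
\sum_l\delta_l=\rho d,\qquad\delta_l<\rho d/n+2 . \label{eq:load}
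\end{equation}

\textbf{Step 3 (one slice, three groups).}
Fix $l$. Write $U^{(t)}$ and $\delta^{(t)}$ for $U_l$ and $\delta_l$ in group $t\in\mathbb{Z}/3$, and put $q_t=n^2-\delta^{(t)}$. By~\eqref{eq:load} and $3R^*d\leq2n^3$, we have $\delta^{(t)}<2n^2/3+2$ and $\sum_t\delta^{(t)}<2n^2+4/n$. Therefore
\[
q_t>n^2/3-2,\qquad q_0+q_1+q_2\geq n^2 .
\]
Choose four disjoint subsets $N_0,N_1,N_2,N_*$ of $[n]$, each of size $\sigma=\lfloor n/4\rfloor$. Define sets of matrix positions
\[
Z_t=(N_t\times[n])\cup([n]\times N_t)\cup\big((N_{t+1}\cup N_*)\times N_{t+1}\big).
\]
No position lies in all three. Any two of them share $4\sigma^2\leq n^2/4$ positions, which is at most any $q_t$. Each has $2\sigma n+\sigma^2\leq9n^2/16$ positions, which is at most the sum of any two $q_t$. By Hall's theorem with capacities, $[n]^2$ can be partitioned into sets $\Omega_0,\Omega_1,\Omega_2$ with $\Omega_t\cap Z_t=\emptyset$ and $|\Omega_t|\leq q_t$.

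Now specialize the $b_i$ and $c_i$ of group $t$ to coordinate vectors, distinct within each of the following three clusters. For cluster $l$ use indices in $N_t$. For cluster $l-1$ use indices in $N_{t+1}$. For cluster $l-2$ use $N_*$ for the $b_i$ and $N_{t+1}$ for the $c_i$. This is possible by~\eqref{eq:room}, and the contributions of these clusters to $U^{(t)}$ occupy distinct positions in $Z_t$. Every other term contributes one matrix $b_i\otimes c_i$. Place these at distinct unused positions outside $\Omega_t$, which is possible since $\delta^{(t)}\leq n^2-|\Omega_t|$.

For this choice, $\dim U^{(t)}=\delta^{(t)}$ and $U^{(t)}$ vanishes on $\Omega_t$. Hence $U^{(0)}\cap U^{(1)}\cap U^{(2)}=0$.

\textbf{Step 4 (conclusion).}
Maximal dimension and trivial intersection together form an open condition. So they hold for general $b_i,c_i$ in all slices at once. By~\eqref{eq:load}, the limit space of group $t$ has dimension $\rho_td$, the largest possible for $W_t$. For small $\varepsilon\neq0$, the space $W_t$ therefore has this dimension and converges to the limit space. The three limits intersect trivially, so~\eqref{eq:goal} holds for small $\varepsilon\neq0$, and hence in general.\hfill$\square$

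\begin{thebibliography}{99}
\bibitem{lahat} D.~Lahat, T.~Adali, and C.~Jutten, ``Multimodal data fusion: An overview of methods, challenges, and prospects,'' \emph{Proc. IEEE}, vol.~103, 2015.
\bibitem{acar} E.~Acar \emph{et al.}, ``Structure-revealing data fusion,'' \emph{BMC Bioinformatics}, vol.~15, 2014.
\bibitem{kanatsoulis} C.~I. Kanatsoulis, X.~Fu, N.~D. Sidiropoulos, and W.-K. Ma, ``Hyperspectral super-resolution: A coupled tensor factorization approach,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{borsoi} R.~A. Borsoi, K.~Usevich, D.~Brie, and T.~Adali, ``Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms,'' arXiv:2412.01102, 2024.
\bibitem{kruskal} J.~B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol.~18, 1977.
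\bibitem{sorensen} M.~S{\o}rensen and L.~De Lathauwer, ``Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part~I: Uniqueness,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~36, 2015.
\bibitem{strassen} V.~Strassen, ``Rank and optimal computation of generic tensors,'' \emph{Linear Algebra Appl.}, vol.~52--53, 1983.
\bibitem{co} L.~Chiantini and G.~Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33, 2012.
\bibitem{cov} L.~Chiantini, G.~Ottaviani, and N.~Vannieuwenhoven, ``An algorithm for generic and low-rank specific identifiability of complex tensors,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~35, 2014.
\bibitem{bc} A.~Taveira Blomenhofer and A.~Casarotti, ``Nondefectivity of invariant secant varieties,'' arXiv:2312.12335, 2023.
\bibitem{mm} A.~Massarenti and M.~Mella, ``Bronowski's conjecture and the identifiability of projective varieties,'' arXiv:2210.13524, Theorem~1.5.
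\bibitem{cc} L.~Chiantini and C.~Ciliberto, ``Weakly defective varieties,'' \emph{Trans. Amer. Math. Soc.}, vol.~354, 2002.
\bibitem{lickteig} T.~Lickteig, ``Typical tensorial rank,'' \emph{Linear Algebra Appl.}, vol.~69, 1985.
\bibitem{adlandsvik} B.~{\AA}dlandsvik, ``Joins and higher secant varieties,'' \emph{Math. Scand.}, vol.~61, 1987.
\bibitem{aop} H.~Abo, G.~Ottaviani, and C.~Peterson, ``Induction for secant varieties of Segre varieties,'' \emph{Trans. Amer. Math. Soc.}, vol.~361, 2009.
\end{thebibliography}

\end{document}
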